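\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Krow}{\mathcal K_{\rm row}}
\newcommand{\Kcol}{\mathcal K_{\rm col}}

\title{Bounds on Classical Imitation of Bipartite States\\ via Hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One bipartite resource imitates another if, with arbitrarily many copies and local operations only, it generates every classical distribution that the other generates. We ask when a finite classical source without a common bit can imitate a quantum state. Noisy EPR pairs of visibility $\alpha$ have the same maximal correlation and hypercontractivity ribbon as bits of correlation $\alpha$. We prove that bits of correlation $0<\beta<1$ imitate them if and only if $\beta\geq3\alpha$, and that for $\alpha\geq1/3$ no such source does. The proof rests on a general fact: if the imitating resource has maximal correlation less than $1$, then it must also reproduce all Bell experiments with inputs. We also give an exponential strong converse for Bell nonlocal states, and determine which classical-quantum states can be imitated.
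\end{abstract}

\section{Introduction}

Two parties who hold many copies of a state $\rho_{AB}$ can measure their shares and so sample from a bipartite classical distribution. Let $\cC(\rho)$ be the set of finite distributions that they can approximate arbitrarily well, without communication or additional shared randomness. Delgosha and Beigi~\cite{DB} defined the quantum hypercontractivity ribbon, and their main application was to show that a certain distribution lies outside $\cC(\rho)$ when $\rho$ is a sufficiently noisy EPR pair.

Since the targets here are classical, one may wonder whether it matters that the resource is quantum. Say that $\sigma$ \emph{imitates} $\rho$ if $\cC(\rho)\subseteq\cC(\sigma)$. A perfectly shared random bit imitates everything. So we consider \emph{noisy} resources, meaning those with maximal correlation $\mu(\sigma)<1$. A classical source, by which we always mean a distribution on a pair of finite alphabets, is noisy exactly when it has no common bit~\cite{Wit}. The question is then the following: which states can be imitated by a noisy classical source, and how strong must that source be?

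\subsection{Noisy EPR pairs and noisy bits}

The main example of~\cite{DB} is
\[
\rho^{(\alpha)}=\alpha|\Phi\rangle\langle\Phi|+(1-\alpha)\frac I4,\qquad
|\Phi\rangle=\frac{|00\rangle+|11\rangle}{\sqrt2},\qquad 0\leq\alpha\leq1.
\]
Measuring both qubits gives the source $P_\alpha$ of two uniform signs $u,v$ with $\E\,uv=\alpha$. Both resources have maximal correlation $\alpha$. By a theorem of King~\cite{King} they also have the same ribbon, so neither invariant of~\cite{DB} separates them. Dong and Yao~\cite{DY} showed moreover that $\rho^{(\alpha)}$ obeys the same tight bounds as $P_\alpha$ for generating common randomness, with no communication or with one-way classical communication.

This suggests that $P_\alpha$ might imitate $\rho^{(\alpha)}$. We show instead that for $0<\beta<1$,
\begin{equation}\label{eq:headline}
P_\beta\text{ imitates }\rho^{(\alpha)}\qquad\text{if and only if}\qquad\beta\geq3\alpha .
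\end{equation}
When $\beta\geq3\alpha$ the source can prepare the state itself. Thus producing all the classical statistics of $\rho^{(\alpha)}$ from noisy bits is exactly as hard as producing $\rho^{(\alpha)}$.

\subsection{Bell nonlocality}

The quantum advantages for bipartite sampling that we know of restrict the size of the resource. Jain et al.~\cite{JSWZ} count shared qubits, and Salehi et al.~\cite{SSP} compare one Bell pair with one common bit.

When the number of copies is unlimited, the usual tool is a Bell inequality. Palazuelos~\cite{Pal} and Cavalcanti et al.~\cite{CABV} showed that tensor powers of local states can be nonlocal, and Zhang et al.~\cite{ZWC} and Barizien et al.~\cite{BBDS} recently proved this for all distillable states. Games played with unlimited noisy entanglement are studied in~\cite{QY,KL}.

These results concern parties who receive inputs. In our problem there are none. If the measurement settings are made part of the output, a classical simulation may choose them as a function of its source. Fritz~\cite{Fritz} removes inputs by adding parties and independent sources, and P\"utz et al.~\cite{Putz} assume that the settings retain some independence from the source. We have two parties and make no assumption on the settings. Note also that Bell nonlocality alone cannot give~\eqref{eq:headline}, since $\rho^{(\alpha)}$ is separable for $\alpha\leq1/3$.

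\subsection{Imitation and hypercontractivity}

Our first result is that noise in the resource can replace free inputs. If a noisy state $\sigma$, classical or quantum, imitates $\rho$, then it reproduces every Bell experiment on copies of $\rho$ (Theorem~\ref{thm:inputs} and Corollary~\ref{cor:inputs}). The reason is that, by hypercontractivity, an output with many unlikely values becomes unpredictable when the resource is slightly perturbed, while the joint law of outputs with few values hardly changes. For Bell nonlocal $\rho$ we also find targets, generated from $O(n)$ copies, that are at total variation distance $1-2^{-\Omega(n)}$ from everything a fixed noisy classical source generates (Theorem~\ref{thm:strong}).

Our main result, Theorem~\ref{thm:main}, is a lower bound on the maximal correlation of any noisy classical source that imitates a state with maximally mixed marginals. It is tight for all such two-qubit states and for isotropic states of non-negative visibility in every dimension. It gives~\eqref{eq:headline}, and it shows that the full-rank separable state $\rho^{(1/3)}$ is imitated by no noisy classical source.

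Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} proves the results above. Section~\ref{sec:ex} works out examples, including a characterization of the classical-quantum states that can be imitated. Section~\ref{sec:con} says what remains open. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

All spaces are finite dimensional, and each register is restricted to the support of its marginal. We write $[n]=\{1,\dots,n\}$. For operators $\|\cdot\|_p$ is the Schatten norm, and for random variables it is the $L_p$ norm.

\subsection{Maximal correlation}

Let $\tau>0$ be a density matrix and $\mathcal E(X)=\tr(\tau X)I$. For an operator $X$ on $N$ copies put $\|X\|_\tau^2=\tr(\tau^{\otimes N}XX^\dagger)$. For $S\subseteq[N]$, let $X^S$ be obtained from $X$ by applying ${\rm id}-\mathcal E$ to the copies in $S$ and $\mathcal E$ to the others. Then $X=\sum_SX^S$ is an orthogonal decomposition. We write $X^{<w}=\sum_{|S|<w}X^S$, and for $0\leq r\leq1$,
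\[
T_rX=\sum_Sr^{|S|}X^S=\big(r\,{\rm id}+(1-r)\mathcal E\big)^{\otimes N}(X).
\]
The map $T_r$ is unital and completely positive. The same notation applies to functions of $N$ independent, identically distributed letters.

The maximal correlation $\mu=\mu(\sigma)$ is the maximum of $|\tr(\sigma X\otimes Y^\dagger)|$ over operators of mean zero with $\|X\|_{\sigma_A},\|Y\|_{\sigma_B}\leq1$~\cite{Beigi}. For hermitian $X,Y$ on $N$ copies,
\begin{equation}\label{eq:mu}
\begin{split}
\tr(\sigma^{\otimes N}X\otimes Y)&=\sum_S\tr(\sigma^{\otimes N}X^S\otimes Y^S),\\
|\tr(\sigma^{\otimes N}X^S\otimes Y^S)|&\leq\mu^{|S|}\|X^S\|_{\sigma_A}\|Y^S\|_{\sigma_B}.
\end{split}
\end{equation}
Indeed, the cross terms vanish, and the norm of a bilinear form on Hilbert spaces is multiplicative. For classical sources,~\eqref{eq:mu} extends to inner products of vector-valued functions by summing over coordinates.

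\subsection{Hypercontractivity}

We need only the classical hypercontractivity theorem~\cite[Chapter 10]{OD}, in the following form. If $f$ is a real function of independent letters, each value of which has probability at least $\lambda$, then
\begin{equation}\label{eq:hc}
\|T_{\sqrt{\lambda\nu}}f\|_2\leq\|f\|_{1+\nu},\qquad0<\nu<1.
\end{equation}
The next consequence is familiar in the classical case; see for instance~\cite{BM}.

\begin{lemma}\label{lem:small}
For every density matrix $\tau>0$ and $0\leq r<1$ there are $C,c>0$ with the following property. For every $N$, if $M_s\geq0$, $\sum_sM_s\leq I$ and $\tr(\tau^{\otimes N}M_s)\leq\epsilon\leq1$ for all $s$, then
\[
\sum_s\|T_rM_s\|_\tau^2\leq C\epsilon^c.
\]
\end{lemma}

\begin{proof}
Write $\tau=\sum_z\pi(z)\tau_z$, where $\pi>0$ and the finitely many states $\tau_z$ span all operators. Put $f_M(z_1,\dots,z_N)=\tr(M\,\tau_{z_1}\otimes\dots\otimes\tau_{z_N})$. On one copy the map $M\mapsto f_M$ is injective and carries $\mathcal E$ to expectation under $\pi$. Taking tensor powers gives $\|M^S\|_\tau\leq C_1^{|S|}\|f_M^S\|_2$ for a constant $C_1\geq1$.

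If $0\leq M\leq I$, then $0\leq f_M\leq1$. With $\lambda=\min\pi$ and $C_2=3C_1^2/\lambda$, inequality~\eqref{eq:hc} for $\nu=1/3$ gives
\[
\|M^{<k}\|_\tau^2\leq C_2^k\|f_M\|_{4/3}^2\leq C_2^k\,\tr(\tau^{\otimes N}M)^{3/2}.
\]
Since $\sum_s\|M_s\|_\tau^2\leq1$, the sum in the lemma is at most $C_2^k\sqrt\epsilon+r^{2k}$. Take $k=\lfloor\log(1/\epsilon)/(4\log C_2)\rfloor$.
\end{proof}

\subsection{Random bases}\label{sec:bases}

Fix an even integer $q\geq2$. By Carath\'eodory's theorem there is a finitely supported distribution on orthonormal bases of $\mathbb C^D$ such that, if $\psi$ projects onto a uniformly chosen vector of a random basis, then $\E\,\psi^{\otimes q}$ has its Haar value. A \emph{random basis} will mean a sample from this distribution.

Put $\hat\psi=(D+1)\psi-I$, so that $\|\hat\psi\|_2\leq2D$. If a state is measured in a random basis with outcome $\psi$, then the expectation of $\hat\psi$ is that state; this is the estimator used in~\cite{HKP}. By linearity, if disjoint systems are measured in independent random bases, the tensor product of the estimators has expectation equal to their joint state.

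The next lemma limits what can be gained by choosing the outcomes dishonestly.

\begin{lemma}\label{lem:bases}
Take $m$ independent random bases, with $q\geq m\ln D$. For every hermitian $G$ on $(\mathbb C^D)^{\otimes m}$,
\[
\E\max|\tr(G\,\hat\psi_1\otimes\dots\otimes\hat\psi_m)|\leq3(3q)^m\|G\|_2,
\]
where the maximum is over all choices of one vector from each basis.
\end{lemma}

\begin{proof}
For Haar distributed $\psi$ and traceless hermitian $G$ on $\mathbb C^D$,
\[
\E\,\tr(G\psi)^q=\frac{\sum_{\pi\in S_q}\prod_{\text{cycles }\gamma\text{ of }\pi}\tr(G^{|\gamma|})}{D(D+1)\cdots(D+q-1)}\leq\frac{q!}{D^q}\|G\|_2^q.
\]
Adding the identity component, $\|\tr(G\hat\psi)\|_q\leq3q\|G\|_2$ for all hermitian $G$. As $q\geq2$, induction and Minkowski's inequality give the constant $(3q)^m$ for $m$ independent factors. Finally, bound the maximum of the $D^m$ terms by their $\ell_q$ norm. This costs a factor $D^{m/q}\leq3$.
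\end{proof}

\section{Imitation by noisy resources}\label{sec:main}

A \emph{box} is a conditional distribution $p(a,b|x,y)$ on finite sets. By repeating inputs we may assume that $x,y\in[\ell]$. A box is \emph{local} if it can be produced with perfect shared randomness.

\begin{definition}
$\cB(\rho)$ is the set of boxes that are limits of boxes $\tr(\rho^{\otimes N}M^x_a\otimes N^y_b)$, where $N$ is arbitrary and $\{M^x_a\}_a$, $\{N^y_b\}_b$ are POVMs. Its members with $\ell=1$ form $\cC(\rho)$.
\end{definition}

\subsection{Removing the inputs}

For a box $p$ and an integer $K$ define a distribution $\zeta_K[p]$ as follows. Alice and Bob choose independent uniform \emph{seeds} $s,t\in[K]$. For every pair of functions $\xi,\eta:[K]\to[\ell]$ they use a fresh copy of $p$ with inputs $\xi(s),\eta(t)$, and obtain $a_{\xi\eta},b_{\xi\eta}$. Alice outputs $s$ and the list $\mathbf a$ of her answers, and Bob outputs $(t,\mathbf b)$. Running through all functions of a weak seed is an idea borrowed from randomness amplification~\cite{CSW}.

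\begin{theorem}\label{thm:inputs}
Let $\mu(\sigma)<1$. Then $p\in\cB(\sigma)$ if and only if $\zeta_K[p]\in\cC(\sigma)$ for all $K$.
\end{theorem}

\begin{proof}
The forward implication is immediate and holds for every state.

For the converse fix $r<1$. Below, $o(1)$ refers to $K\to\infty$. Take POVMs $\{M_{s,\mathbf a}\}$ and $\{N_{t,\mathbf b}\}$ on $\sigma^{\otimes N}$ whose outcome distribution is within $1/K$ of $\zeta_K[p]$ in $1$-norm. Each $M_s=\sum_{\mathbf a}M_{s,\mathbf a}$ then has mean at most $2/K$.

Given $\xi,\eta$, let $E_{x,a}$ be the sum of the $M_{s,\mathbf a}$ with $\xi(s)=x$ and $a_{\xi\eta}=a$. Put
\[
\widetilde E_{x,a}=\ell\,T_rE_{x,a},\qquad\widetilde E_x=\sum_a\widetilde E_{x,a}\leq\ell I,
\]
and define $F_{y,b},\widetilde F_{y,b},\widetilde F_y$ for Bob in the same way. Then
\[
\widetilde E_x-I=\sum_s\big(\ell\,\one[\xi(s)=x]-1\big)T_rM_s .
\]
For uniformly random $\xi$ the coefficients are independent, with mean zero and variance less than $\ell$. By Lemma~\ref{lem:small}, $\E\|\widetilde E_x-I\|_{\sigma_A}^2=o(1)$, uniformly in $N$. The same holds for Bob. So we can fix $\xi,\eta$ that take each value with frequency $1/\ell+o(1)$ and satisfy
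\begin{equation}\label{eq:flat}
\|\widetilde E_x-I\|_{\sigma_A}=o(1),\qquad\|\widetilde F_y-I\|_{\sigma_B}=o(1)\qquad\text{for all }x,y.
\end{equation}

By the definition of $\zeta_K[p]$ we have $\ell^2\tr(\sigma^{\otimes N}E_{x,a}\otimes F_{y,b})=p(a,b|x,y)+o(1)$. Now we use the standard smoothing estimate (compare~\cite{Mos,QY}). By~\eqref{eq:mu}, applying $T_r$ to both operators changes this trace by at most $\max_k\mu^k(1-r^{2k})\leq2(1-r)/(1-\mu)$. Hence
\begin{equation}\label{eq:smooth}
\big|\tr(\sigma^{\otimes N}\widetilde E_{x,a}\otimes\widetilde F_{y,b})-p(a,b|x,y)\big|\leq\frac{2\ell^2(1-r)}{1-\mu}+o(1).
\end{equation}

There are POVMs $\{M^x_a\}_a$ and $\{N^y_b\}_b$ with $\widetilde E_{x,a}=\widetilde E_x^{1/2}M^x_a\widetilde E_x^{1/2}$ and $\widetilde F_{y,b}=\widetilde F_y^{1/2}N^y_b\widetilde F_y^{1/2}$. Let $|\phi\rangle$ purify $\sigma^{\otimes N}$. Since $|\sqrt u-1|\leq|u-1|$ for $u\geq0$, equation~\eqref{eq:flat} gives
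\[
\big\|(\widetilde E_x^{1/2}\otimes\widetilde F_y^{1/2}-I)|\phi\rangle\big\|\leq\sqrt\ell\,\|\widetilde F_y-I\|_{\sigma_B}+\|\widetilde E_x-I\|_{\sigma_A}=o(1).
\]
So~\eqref{eq:smooth} also holds with $M^x_a\otimes N^y_b$ in place of $\widetilde E_{x,a}\otimes\widetilde F_{y,b}$. Let $K\to\infty$ and then $r\to1$.
\end{proof}

\begin{corollary}\label{cor:inputs}
A noisy state $\sigma$ imitates $\rho$ if and only if $\cB(\rho)\subseteq\cB(\sigma)$.
\end{corollary}

\begin{proof}
If $\sigma$ imitates $\rho$ and $p\in\cB(\rho)$, then $\zeta_K[p]\in\cC(\rho)\subseteq\cC(\sigma)$ for all $K$, so $p\in\cB(\sigma)$. For the converse restrict to $\ell=1$.
\end{proof}

\subsection{A strong converse}

When $\rho$ is Bell nonlocal, the failure of classical imitation is nearly total.

\begin{theorem}\label{thm:strong}
Suppose that measurements on $\rho^{\otimes k}$ produce a nonlocal box $p$. Then there are distributions $\zeta_n$ on $O(n)$-bit strings, generated by local operations from $\rho^{\otimes kn}$, with the following property. For every noisy classical source $P$ there is $c>0$ such that, for all large $n$,
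\[
\tfrac12\|\zeta_n-\zeta\|_1\geq1-2^{-cn}\qquad\text{for all }\zeta\in\cC(P)\text{ on the same alphabets}.
\]
\end{theorem}

\begin{proof}
Choose $\delta>0$ so that no local box is within $\delta$ of $p$ in every entry. Let $K=\lfloor2^{\gamma n}\rfloor$, where $\gamma>0$ is small and depends only on $p$. Take words $\xi^s,\eta^t\in[\ell]^n$ for $s,t\in[K]$. For $\ell$-tuples $\mathbf s,\mathbf t$, each consisting of distinct seeds, put
\[
I(\mathbf s,\mathbf t)=\{i\in[n]:\ \xi^{s_x}_i=\eta^{t_x}_i=x\text{ for all }x\in[\ell]\}.
\]
By Hoeffding's inequality and a union bound, with high probability random words make all of these at most $K^{2\ell}$ sets larger than $n\ell^{-2\ell}/2$. Fix such words. To sample $\zeta_n$, the parties choose independent uniform seeds $s,t$, feed $\xi^s,\eta^t$ into $n$ copies of $p$, and output $(s,\mathbf a)$ and $(t,\mathbf b)$.

Call a pair of outputs \emph{good} if, for all $\mathbf s,\mathbf t,x,y$ with $s_x=s$ and $t_y=t$, the empirical distribution of $(a_i,b_i)$ over $I(\mathbf s,\mathbf t)$ is within $\delta$ of $p(\cdot,\cdot|x,y)$ in every entry. The same union bound shows that under $\zeta_n$ the pair is good with probability $1-2^{-\Omega(n)}$.

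There cannot be $\ell$ outputs of Alice with distinct seeds $\mathbf s$, and $\ell$ outputs of Bob with distinct seeds $\mathbf t$, such that all $\ell^2$ pairs are good. Otherwise the parties could share a uniform $i\in I(\mathbf s,\mathbf t)$ and answer inputs $x,y$ with the $i$-th letters of their $x$-th and $y$-th outputs. This would be a local box within $\delta$ of $p$.

Now let $\zeta$ be generated from $(U,V)\sim P^{\otimes N}$; limits follow by continuity. Call a seed \emph{light} if its party outputs it with probability at most $K^{-1/2}$ under $\zeta$. Let $\mathcal G$ be the set of good pairs with both seeds light. Each party has at most $\sqrt K$ seeds that are not light, so $\zeta_n(\mathcal G)\geq1-2^{-\Omega(n)}$.

Let $Z$ record, independently for each $j\in[N]$, a fair coin and, according to the coin, either $U_j$ or $V_j$. Given $Z$, the strings $U,V$ are independent. On one letter, $f\mapsto\E[f(U)|Z]$ preserves constants and means, and has norm at most $r=\sqrt{(1+\mu(P)^2)/2}<1$ on functions of mean zero. Hence $\|\E[f(U)|Z]\|_2\leq\|T_rf\|_2$ for all $N$, and likewise for $V$.

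Draw $\ell$ outputs for each party, independently given $Z$. By repeated use of Jensen's inequality, as in the K\H{o}v\'ari--S\'os--Tur\'an argument, all $\ell^2$ pairs lie in $\mathcal G$ with probability at least $\zeta(\mathcal G)^{\ell^2}$. In that event two outputs of one party have the same light seed. Let $f_s(U)$ be the probability that Alice outputs seed $s$ given $U$. Two given outputs of hers share a light seed with probability
\[
\sum_{s\text{ light}}\|\E[f_s(U)|Z]\|_2^2\leq\sum_{s\text{ light}}\|T_rf_s\|_2^2\leq2^{-\Omega(n)},
\]
by Lemma~\ref{lem:small}. The same holds for Bob. Thus $\zeta(\mathcal G)\leq2^{-\Omega(n)}$.
\end{proof}

\subsection{A lower bound on the maximal correlation}

Let $\rho$ be a state on $\mathbb C^d\otimes\mathbb C^d$, $d\geq2$, with maximally mixed marginals. Its operator Schmidt decomposition can be written as
\[
\rho=\sum_{j=0}^{d^2-1}c_j\,G_j\otimes G_j',\qquad c_j\geq0,\quad c_0=\frac1d,\quad G_0=G_0'=\frac I{\sqrt d},
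\]
where $\{G_j\}$ and $\{G_j'\}$ are orthonormal bases of hermitian operators. Define
\[
\kappa(\rho)=\frac d{d-1}\sum_{j\geq1}c_j .
\]
The realignment criterion~\cite{CW,Rud} says that separable states have $\kappa\leq1$. We will show that a noisy classical source $P$ can imitate $\rho$ only if $\mu(P)\geq\kappa(\rho)$.

The plan is to arrange copies of $\rho$ in an $m\times m$ grid. Alice measures rows in random bases, and Bob measures columns. By Lemma~\ref{lem:bases}, a dishonest choice of outcomes gains a factor of only $2^{O(m\log m)}$. On the other hand, a row and a column share only one cell. This will force a classical simulation to pay a separate factor $\mu(P)$ for each cell that carries a correlation, and there are $m^2$ cells.

The first lemma is the source of these separate factors. It says that a tensor product of $w$ well-spread vector-valued functions has almost no weight below degree $w$. The functions need not be independent. For a vector-valued $h$ we write $\|h\|^2=\E\|h(U)\|^2$.

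\begin{lemma}\label{lem:degree}
For every $w\geq1$ and $\lambda,\epsilon>0$ there is $\eta>0$ with the following property. Let $U$ be a string of any number of independent, identically distributed letters, each value having probability at least $\lambda$. Let $a_0(U),\dots,a_w(U)$ lie in the unit balls of real Hilbert spaces, and suppose that $\E\,a_ja_j^T\leq\eta I$ for $1\leq j\leq w$. Then $h=a_0\otimes\dots\otimes a_w$ satisfies $\|h^{<w}\|\leq\epsilon$.
\end{lemma}

\begin{proof}
Let $0<\nu<1$ and $t>0$ be chosen below, and put $r=\lambda\nu$, $p=1+\nu$ and $\eta=e^{-8t}$. Obtain $U'$ from $U$ by resampling each letter with probability $1-r$, and let $U''$ be an independent copy of $U$. Fix $j\geq1$ and write
\[
a=a_j,\qquad\theta_j=\langle a(U),a(U')\rangle,\qquad\theta''=\langle a(U),a(U'')\rangle.
\]
Then $\E(\theta'')^2=\tr\big((\E aa^T)^2\big)\leq\eta$, so $\E e^{4t|\theta''|}\leq1+e^{4t}\sqrt\eta=2$.

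For a standard Gaussian vector $g$ let $f_g(U)=\exp\big(\sqrt t\,\langle g,a(U)\rangle-t\|a(U)\|^2/2\big)$. Jensen's inequality and integration over $g$ give
\[
\E_g\|f_g\|_p^2\leq\big(\E\,f_g(U)^pf_g(U'')^p\big)^{1/p}\leq\big(e^{p\nu t}\,\E e^{p^2t\theta''}\big)^{1/p}\leq2e^{\nu t}.
\]
Therefore, by~\eqref{eq:hc} and the Cauchy--Schwarz inequality,
\[
\E e^{\pm t\theta_j}=\E\,f_g(U)f_{\pm g}(U')=\E_g\langle T_{\sqrt r}f_g,T_{\sqrt r}f_{\pm g}\rangle\leq\E_g\|f_g\|_p\|f_{\pm g}\|_p\leq2e^{\nu t}.
\]
Hence $\Pr(|\theta_j|>2\nu)\leq4e^{-\nu t}$. Choose $t$ so that $4we^{-\nu t}\leq(2\nu)^w$. Then
\[
r^{w-1}\|h^{<w}\|^2\leq\sum_Sr^{|S|}\|h^S\|^2=\E\langle h(U),h(U')\rangle\leq\E\prod_{j=1}^w|\theta_j|\leq2(2\nu)^w.
\]
So $\|h^{<w}\|^2\leq2^{w+1}\lambda^{1-w}\nu$, which is at most $\epsilon^2$ for small $\nu$.
\end{proof}

Fix $m\geq2$. To each \emph{cell} $e\in[m]^2$ attach the space $H_e$ of real functions on $[n]$, with the inner product of the uniform distribution. Then $H=\bigotimes_eH_e$ consists of the functions of an $m\times m$ array $i$ with entries in $[n]$. A \emph{row function} is a product $\prod_{u=1}^ma_u(i_{u1},\dots,i_{um})$ with $|a_u|\leq1$. Let $\Krow\subseteq H$ be the convex hull of the row functions, and define $\Kcol$ using columns.

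\begin{lemma}\label{lem:grid}
For every classical source $P$, every $m\geq2$ and $\epsilon>0$, the following holds for all large $n$ and all $N$. Let $(U,V)\sim P^{\otimes N}$. Suppose that $f_U,g_V\in H$ always have norm at most $1$ and lie within distance $\epsilon$ of $\Krow$ and $\Kcol$ respectively. Suppose also that for some $W\subseteq[m]^2$ and $0\leq c\leq1$,
\begin{equation}\label{eq:kernel}
\big|\E\,f_U(i)g_V(i')-c\,\one[i_e=i'_e\text{ for all }e\in W]\big|\leq\epsilon n^{-m^2}\qquad\text{for all }i,i'.
\end{equation}
Then $c\leq\mu(P)^{|W|}\|f\|\|g\|+7\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: discarding small eigenvalues in one cell.} Let $a\otimes\phi$ be a row function, where $a$ is the factor in row $u$. Let $e$ be a cell of that row, and let $\varrho_e$ be the partial trace of $aa^T$ onto $H_e$, so that $\tr\varrho_e\leq1$. Suppose that an orthogonal projection $\Pi$ on $H_e$ satisfies $(I-\Pi)\varrho_e(I-\Pi)\leq\delta^2I$. We claim that
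\begin{equation}\label{eq:cell}
|\langle(I-\Pi)a\otimes\phi,\ b_1\otimes\dots\otimes b_m\rangle|\leq\delta
\end{equation}
whenever each $b_v$ is a function of column $v$ with norm at most $1$.

Take Schmidt decompositions $b_v=\sum_k\beta_{vk}\,x_{vk}\otimes y_{vk}$ between the cell $(u,v)$ and the rest of column $v$. The inner product in~\eqref{eq:cell} equals
\[
\sum_{k_1,\dots,k_m}\Big(\prod_v\beta_{vk_v}\Big)\Big\langle(I-\Pi)a,\bigotimes_vx_{vk_v}\Big\rangle\Big\langle\phi,\bigotimes_vy_{vk_v}\Big\rangle .
\]
The middle factor has absolute value at most $\delta$. Each of the other two factors has sum of squares at most $1$, the last by Bessel's inequality. This proves~\eqref{eq:cell}.

\emph{Step 2: reduction to bounded dimension.} This step is in the spirit of weak regularity~\cite{FK}. By sampling from a convex combination, every element of $\Krow$ is within $\epsilon$ of an average of $k=\lceil\epsilon^{-2}\rceil$ row functions. Choose such an average $\bar f_U$ within $2\epsilon$ of $f_U$. Put $\delta=\epsilon/m^2$. For each cell, add the $k$ operators $\varrho_e$ of these row functions, and let $\Pi_{e,U}$ project onto the eigenspaces of the sum with eigenvalue greater than $\delta^2$. Its rank is at most $R=\lceil k/\delta^2\rceil$.

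Put $\Pi_U=\bigotimes_e\Pi_{e,U}$. For any ordering of the cells,
\[
I-\Pi_U=\sum_e(I-\Pi_{e,U})\prod_{e'<e}\Pi_{e',U}.
\]
Projections on single cells preserve the class of vectors $b_1\otimes\dots\otimes b_m$ in~\eqref{eq:cell}. So for every tensor product $Q=\bigotimes_eQ_e$ of orthogonal projections and every $\bar g\in\Kcol$, we have $|\langle(I-\Pi_U)\bar f_U,Q\bar g\rangle|\leq m^2\delta=\epsilon$. It follows that
\begin{equation}\label{eq:regular}
|\langle(I-\Pi_U)f_U,Qg_V\rangle|\leq4\epsilon .
\end{equation}

\emph{Step 3: removing the directions that are used too often.} Let $\eta$ be given by Lemma~\ref{lem:degree} for Alice's marginal, with error $\epsilon R^{-m^2}$ and for all $w\leq m^2$. It depends on neither $n$ nor $N$. For $e\in W$ let $Q_e$ project onto the eigenspaces of $\E\,\Pi_{e,U}$ with eigenvalue at most $\eta$. Then $\tr Q_e\geq n-R/\eta$. For $e\notin W$ put $Q_e=I$.

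Choose an orthonormal basis of the range of each $\Pi_{e,U}$, and pad it with zero vectors to length $R$. Expanding in these bases writes $h_U=Q\Pi_Uf_U$ as a sum of $R^{m^2}$ terms $\gamma(U)\bigotimes_eQ_ex_e(U)$, where $|\gamma|\leq1$ and $x_ex_e^T\leq\Pi_{e,U}$. For $e\in W$ we have $\E\,Q_ex_ex_e^TQ_e\leq\eta I$. Lemma~\ref{lem:degree} applies to each term and gives $\|h^{<|W|}\|\leq\epsilon$; for empty $W$ this is trivial. Since $\|h\|\leq\|f\|$, equations~\eqref{eq:mu} and~\eqref{eq:regular} give
\[
\E\langle f_U,Qg_V\rangle\leq\E\langle h_U,g_V\rangle+4\epsilon\leq\mu(P)^{|W|}\|f\|\|g\|+5\epsilon .
\]

On the other hand, $\langle f_U,Qg_V\rangle=n^{-m^2}\sum_{i,i'}f_U(i)Q_{ii'}g_V(i')$ with $|Q_{ii'}|\leq1$. So~\eqref{eq:kernel} gives
\[
\E\langle f_U,Qg_V\rangle\geq c\prod_{e\in W}\frac{\tr Q_e}n-\epsilon\geq c-2\epsilon
\]
once $n\geq m^2R/(\eta\min\{\epsilon,1\})$.
\end{proof}

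A simulation of a row measurement need not act on the rows separately. To make it approximately do so, we will have Alice measure many tuples in each row at once. The following variant of the sampling theorem for the cut norm~\cite{AFKK} is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Let $i^{u,l}\in[n]^m$, for $u\in[m]$ and $l\in[L]$, be independent and uniform. Let $o^{u,l}\in[-1,1]$ be arbitrary random variables, possibly depending on all the tuples. Choose $l_1,\dots,l_m\in[L]$ uniformly and independently of everything else, and put
\[
f(i)=\E\Big[\prod_uo^{u,l_u}\ \Big|\ i^{u,l_u}\text{ is row $u$ of $i$ for every }u\Big].
\]
Then $f$ is within distance $4m/\sqrt L$ of $\Krow$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\rho$ be a state on $\mathbb C^d\otimes\mathbb C^d$, $d\geq2$, with maximally mixed marginals. If a noisy classical source $P$ imitates $\rho$, then
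\[
\mu(P)\geq\kappa(\rho).
\]
\end{theorem}

\begin{proof}
Fix $\mu>\mu(P)$, $m\geq2$ and $\epsilon>0$. Let $D=d^m$, let $q$ be the least even integer with $q\geq m\ln D$, and choose $L\geq(4m/\epsilon)^2$. Take $n$ large, and place $n$ copies of $\rho$ in each cell of the grid.

We define a box. For each row $u$, Alice receives $L$ tuples $i^{u,l}\in[n]^m$. With each tuple she receives a basis of $\mathbb C^D$ from the finite family of Section~\ref{sec:bases}. A tuple selects one copy from each cell of its row. If no copy is selected twice, she measures each tuple in its basis and reports the outcomes, which determine estimators $\hat\psi^{u,l}$. Otherwise she gives a fixed answer, and we define all her estimators to be zero. Bob does the same with columns. By Corollary~\ref{cor:inputs}, this box can be simulated to any accuracy from some $(U,V)\sim P^{\otimes N}$.

Feed the simulation independent uniform tuples and independent random bases. For $J\in\{0,\dots,d^2-1\}^{m\times m}$ put
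\[
o^{u,l}=\frac1{2D}\tr\big((G_{J_{u1}}\otimes\dots\otimes G_{J_{um}})\,\hat\psi^{u,l}\big)\in[-1,1].
\]
Let $f^J_U$ be the function in Lemma~\ref{lem:sample}, computed conditionally on $U$. It is bounded by $1$ and lies within $\epsilon$ of $\Krow$. Define $g^J_V$ from Bob's answers and the operators $G_j'$ in the same way.

The conditioning in these definitions does not change the distribution of the bases. The operators $\bigotimes_eG_{J_e}$ are orthonormal. Applying Lemma~\ref{lem:bases} to their real linear combinations gives, for all $U$ and $i$,
\begin{equation}\label{eq:norm}
\Big(\sum_Jf^J_U(i)^2\Big)^{1/2}\leq\frac{3(3q)^m}{(2D)^m}.
\end{equation}
The same holds for $g$.

The number $\E\,f^J_U(i)g^J_V(i')$ is a linear function of the simulated box. We evaluate this function on the true box, where the estimators are unbiased. A cell with $i_e=i'_e$ contributes a factor $c_{J_e}$. A cell with $i_e\neq i_e'$ involves two independent maximally mixed systems, so it contributes $c_0$ if $J_e=0$ and zero otherwise. With $W_J=\{e:J_e\neq0\}$, the value is therefore
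\[
\frac{\omega_n^2}{(2D)^{2m}}\Big(\prod_ec_{J_e}\Big)\one[i_e=i'_e\text{ for all }e\in W_J].
\]
Here $\omega_n=\prod_{l=1}^{L-1}(1-l/n)^{m^2}$ is the probability that a party selects no copy twice, which the conditioning does not affect. For a sufficiently accurate simulation,~\eqref{eq:kernel} thus holds for every $J$, and Lemma~\ref{lem:grid} gives
\[
\frac{\omega_n^2}{(2D)^{2m}}\prod_ec_{J_e}\leq\mu^{|W_J|}\|f^J\|\|g^J\|+7\epsilon .
\]
Divide by $\mu^{|W_J|}$, sum over $J$, and use the Cauchy--Schwarz inequality and~\eqref{eq:norm}. We obtain
\[
\omega_n^2\Big(\frac1d+\frac1\mu\sum_{j\geq1}c_j\Big)^{m^2}\leq9(3q)^{2m}+C\epsilon,
\]
where $C$ depends only on $m,d,\mu$. Let $n\to\infty$, so that $\omega_n\to1$, and then let $\epsilon\to0$. Finally take $m^2$-th roots and let $m\to\infty$. Since $q\leq m^2\ln d+2$, the right side tends to $1$. Hence $\frac1d+\frac1\mu\sum_{j\geq1}c_j\leq1$, that is, $\kappa(\rho)\leq\mu$. This holds for every $\mu>\mu(P)$.
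\end{proof}

\section{Some examples}\label{sec:ex}

A source that can prepare $\rho$ by local operations certainly imitates it. In the first and third families below, a noisy classical imitator exists only when some noisy classical source can prepare the state.

\subsection{Two-qubit and isotropic states}

Up to local unitaries, a two-qubit state with maximally mixed marginals has the form
\[
\rho=\tfrac14\big(I+t_1\,X\otimes X+t_2\,Y\otimes Y+t_3\,Z\otimes Z\big),
\]
where $X,Y,Z$ are the Pauli matrices. Then $\kappa(\rho)=|t_1|+|t_2|+|t_3|$.

\begin{corollary}\label{cor:qubits}
For such a state and $0<\beta<1$ the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $P_\beta$ imitates $\rho$.
\item[\rm(b)] Some classical source of maximal correlation at most $\beta$ imitates $\rho$.
\item[\rm(c)] $|t_1|+|t_2|+|t_3|\leq\beta$.
\item[\rm(d)] Three samples of $P_\beta$ can be transformed to $\rho$ by local operations.
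\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (d) implies (a) and (a) implies (b). Theorem~\ref{thm:main} shows that (b) implies (c). Assume (c). Given samples $(u_j,v_j)$, $j=1,2,3$, Alice prepares the qubit with Bloch vector $\big(u_j\sqrt{|t_j|/\beta}\big)_j$, and Bob the one with Bloch vector $\big({\rm sign}(t_j)\,v_j\sqrt{|t_j|/\beta}\big)_j$. Both vectors have length at most $1$, and the average state is $\rho$.
\end{proof}

For $\rho^{(\alpha)}$ we have $(t_1,t_2,t_3)=(\alpha,-\alpha,\alpha)$, which proves~\eqref{eq:headline}. For instance, the separable state $\rho^{(0.3)}$ generates a classical distribution that cannot be approximated from any number of pairs of bits with correlation $0.89$.

More generally, let $\rho=\alpha|\Phi_d\rangle\langle\Phi_d|+(1-\alpha)I/d^2$, where $|\Phi_d\rangle=d^{-1/2}\sum_j|jj\rangle$ and $\alpha\geq0$. Then $c_j=\alpha/d$ for $j\geq1$, so $\kappa(\rho)=(d+1)\alpha$. If $\kappa\geq1$, no noisy classical source imitates $\rho$. If $\kappa<1$, the least maximal correlation of an imitating classical source is exactly $\kappa$. To attain it, take a finite ensemble of pure states with Haar second moments. Give the parties the same label with probability $\kappa$, and independent labels otherwise. Alice prepares the state with her label, and Bob the complex conjugate of the state with his. Their average state is $\rho$.

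\subsection{Distillable states}

Every distillable state has a tensor power that violates a Bell inequality~\cite{ZWC,BBDS}. By Corollary~\ref{cor:inputs}, no noisy separable state imitates a distillable state, and Theorem~\ref{thm:strong} applies to every distillable state. This includes all entangled two-qubit states.

Corollary~\ref{cor:inputs} also separates entangled resources. An undistillable state satisfies the CHSH inequality on every number of copies~\cite{Mas}. So no noisy bound entangled state imitates $\rho^{(\alpha)}$ when $\alpha>1/\sqrt2$.

\subsection{Classical-quantum states}

Let $\rho=\sum_{z\in\mathcal Z}\pi(z)\,\rho_z\otimes|z\rangle\langle z|$ with $\pi>0$. Define a graph on $\mathcal Z$ by joining $z$ and $z'$ when the supports of $\rho_z$ and $\rho_{z'}$ have a non-zero vector in common.

\begin{theorem}\label{thm:cq}
Some noisy classical source imitates $\rho$ if and only if this graph is connected. In that case one sample of a noisy classical source can be transformed to $\rho$.
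\end{theorem}

\begin{proof}
Suppose that the graph is connected. For each edge $e$ choose a pure state $\phi_e$ in both supports. For small $\epsilon>0$ we have $\rho_z\geq\epsilon\sum_{e\ni z}\phi_e$ for all $z$. Give Bob $z\sim\pi$. Give Alice each edge at $z$ with probability $\epsilon$, and $z$ itself otherwise. She prepares $\phi_e$ on receiving $e$, and the normalized remainder of $\rho_z$ on receiving $z$. This produces $\rho$. The source has no common bit, because the graph is connected.

Now suppose that the graph is disconnected and that a noisy classical $P$ imitates $\rho$. Colour $\mathcal Z$ with two colours, using both, so that no edge joins different colours.

Pusey, Barrett and Rudolph~\cite{PBR} proved that for distinct pure states $\psi_0,\psi_1$ there are $k$ and a measurement with outcomes $w\in\{0,1\}^k$ such that $w$ never occurs on $\psi_{w_1}\otimes\dots\otimes\psi_{w_k}$. Fix distinct $\psi_0,\psi_1$ with overlap close enough to $1$. Then for any $z,z'$ of different colours, some channel maps $\rho_z$ to $\psi_0$ and $\rho_{z'}$ to $\psi_1$. Indeed, Jordan's lemma splits the space into orthogonal blocks, invariant under both support projections, in which each support has dimension at most one. The two supports do not share a vector in any block. So one can measure the block and then apply a channel that increases the overlap.

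A \emph{cube} of dimension $j$ consists of $j$ positions in $[n]$, together with a pair of differently coloured letters at each position. It contains $2^j$ words on those positions. A subset of $\mathcal Z^n$ \emph{covers} the cube if all these words occur among its restrictions. Consider the following box on $\rho^{\otimes n}$. Bob outputs his string $\mathbf z$. Alice receives a cube of dimension $k$, and uses the measurement above to output a word of the cube that differs from the restriction of $\mathbf z$. She never fails.

By Corollary~\ref{cor:inputs}, this box can be simulated from $(U,V)\sim P^{\otimes N}$ so that the failure probabilities, summed over all cubes, are at most $\frac14|\mathcal Z|^{-n}$. We may also require that each colour pattern of Bob's output has probability $2^{-\Omega(n)}$. Let $\mathcal L_U$ be the set of strings $\mathbf z$ with $\Pr(\mathbf z|U)\geq\frac12|\mathcal Z|^{-n}$. Given $U$, this set has probability at least $1/2$.

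Given $U$, Alice's answer is independent of Bob's. So if $\mathcal L_U$ covers a cube of dimension $k$, she fails on that cube with conditional probability at least $\frac12|\mathcal Z|^{-n}$. Hence with probability at least $1/2$ the set $\mathcal L_U$ covers no such cube. By Lemma~\ref{lem:cube} it then has only $2^{O(\log^2n)}$ colour patterns. Thus Bob's pattern can be guessed from $U$ with probability $2^{-O(\log^2n)}$.

Let $f_\chi(U)$ indicate that the guess is $\chi$, and let $g_\chi(V)$ be the conditional probability that Bob's pattern is $\chi$. By~\eqref{eq:mu} and Lemma~\ref{lem:small},
\[
\sum_\chi\E\,f_\chi(U)g_\chi(V)\leq\Big(\sum_\chi\|T_{\mu(P)}g_\chi\|_2^2\Big)^{1/2}\leq2^{-\Omega(n)}.
\]
This is a contradiction for large $n$.
\end{proof}

For example, suppose that Bob holds a uniform bit and Alice holds $|0\rangle$ or $|+\rangle$ accordingly. She can never learn his bit with certainty on every run, and yet a classical source needs a perfectly shared bit to imitate this state.

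\section{Conclusion}\label{sec:con}

For noisy resources, comparing the classical distributions they generate is the same as comparing all their Bell experiments. This comparison is much finer than maximal correlation and the hypercontractivity ribbon. For $\rho^{(\alpha)}$ these invariants give only $\beta\geq\alpha$, whereas the exact condition is $\beta\geq3\alpha$.

The targets in our proofs have large alphabets that depend on the source. Some dependence is unavoidable, since any single target generated by a noisy state is itself a noisy classical source. We have not tried to optimize the sizes.

We have not shown that imitation by a noisy classical source fails for every entangled state; some bound entangled states are not covered. Nor have we extended Theorem~\ref{thm:main} to arbitrary marginals. Both questions would be answered if a noisy classical source could imitate a state only when it can asymptotically prepare it. Corollary~\ref{cor:qubits} proves this for noisy bits and two-qubit states with maximally mixed marginals.

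\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

For a function $\phi$ of $m$ independent uniform variables, let $\Lambda(\phi)$ be its largest inner product with a product of $[-1,1]$-valued functions of the single variables. Regard $\phi\in H$ as a function of its $m$ rows, so that $\Lambda(\phi)=\max_{\bar f\in\Krow}\langle\bar f,\phi\rangle$.

Let $\phi_u$ be the random function on $[L]^u\times([n]^m)^{m-u}$ obtained by substituting $i^{1,l_1},\dots,i^{u,l_u}$ for the first $u$ rows. Then $\phi_0=\phi$, $\E\|\phi_u\|^2=\|\phi\|^2$, and $\langle f,\phi\rangle\leq\E\Lambda(\phi_m)$.

Fix the tuples of the first $u-1$ rows. For $x\in[n]^m$ let $\varphi(x)$ be $\phi_{u-1}$ with its $u$-th variable set to $x$. Let $F$ range over products of $[-1,1]$-valued functions of the other variables, so that $\|F\|\leq1$. Then
\[
\Lambda(\phi_{u-1})=\max_F\E_x|\langle\varphi(x),F\rangle|,\qquad\Lambda(\phi_u)=\max_F\frac1L\sum_l|\langle\varphi(i^{u,l}),F\rangle|.
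\]
Symmetrize with independent signs $\varepsilon_l$, and remove the inner absolute values by the contraction principle~\cite[Theorem 4.12]{LT}. Each step costs at most a factor $2$, so
\[
\E\Lambda(\phi_u)-\Lambda(\phi_{u-1})\leq4\,\E\Big\|\frac1L\sum_l\varepsilon_l\,\varphi(i^{u,l})\Big\|\leq\frac{4\|\phi_{u-1}\|}{\sqrt L}.
\]
Averaging and summing over $u$ gives $\langle f,\phi\rangle\leq\Lambda(\phi)+4m\|\phi\|/\sqrt L$ for every $\phi$. Since $\Krow$ is compact and convex, the lemma follows by separation.\qed

\section{Sets that cover no cube}

The following argument is due to Alon, Ben-David, Cesa-Bianchi and Haussler~\cite{ABCH}. We use the terms from the proof of Theorem~\ref{thm:cq}.

\begin{lemma}\label{lem:cube}
For fixed $k$ and $\mathcal Z$, a subset of $\mathcal Z^n$ that covers no cube of dimension $k$ has $2^{O(\log^2n)}$ colour patterns.
\end{lemma}

\begin{proof}
Let $B=2n|\mathcal Z|^2$. We show by induction that $B^j$ words with distinct colour patterns cover at least $2^j$ cubes, counting the cube of dimension zero. The case $j=0$ is clear.

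For $j\geq1$, split the words into pairs. For each pair choose a position where the colours differ. At least $B^{j-1}$ pairs have the same position $i$ and the same two letters there. They give two sets, each constant at $i$ and each covering at least $2^{j-1}$ cubes. None of these cubes uses position $i$. A cube covered by both sets extends, by adding position $i$, to a further cube covered by their union. So the union covers at least $2^j$ cubes.

There are at most $B^k$ cubes of dimension less than $k$. Hence a set as in the lemma has fewer than $B^j$ colour patterns whenever $2^j>B^k$.
\end{proof}

\end{document}
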